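# The Matsaev Norm Governs Identifiability of Ordered Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenfunction extraction orders the features of an encoder and identifies them individually, provided the eigenvalues are distinct. This guarantee is fragile: among $d$ eigenfunctions, two can always be exchanged by an error of size about $1/d$. We determine which errors can be tolerated when features are ordered to a chosen resolution and separate runs share a random seed. The answer is given by the Matsaev norm $\|\Delta\|_\omega=\sum_j s_j(\Delta)/j$. We construct a replacement for Rayleigh–Ritz post-processing under which a small error in this norm leaves all features simultaneously stable, signs included, and lets a linear probe for any fixed task transfer between models. The bounds involve neither eigengaps nor dimension. Conversely, a unitarily invariant norm admits such a guarantee, even for one feature, only if it dominates the Matsaev norm. In operator norm, the exact tolerance is $1/\log d$. As an application, independently trained contrastive and non-contrastive spectral encoders with small excess loss agree coordinate by coordinate.

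## 1 Introduction

An ordered representation can be truncated to fit a computational budget (Kusupati et al., 2022). An identifiable one has the same coordinates whenever it is learned. Varıcı et al. (2025) obtain both properties by extracting the individual eigenfunctions of a contextual kernel. They suggest that this explains why different training objectives produce similar representations, and they ask about norms other than the Hilbert–Schmidt norm.

Their analysis concerns exact minimizers and assumes distinct singular values. Learned operators are inexact, and the Davis–Kahan theorem protects an eigenfunction only against errors smaller than the adjacent gaps. Among $d$ eigenvalues in $[0,1]$, some gap is at most $1/(d-1)$. A rank-two error of that size exchanges two eigenfunctions. Wide encoders therefore lose identifiability under very small errors, whatever their spectrum.

We ask how much error the best possible ordered representation can withstand. The $k$-th feature may combine eigenfunctions whose eigenvalues are within $\varepsilon$ of $\lambda_k$, which preserves the value of truncation. Separate runs may share a seed, as in replicable learning (Impagliazzo et al., 2022). Both relaxations are necessary. Our main result is a characterization.

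> **A unitarily invariant norm controls ordered features, uniformly over spectra and dimensions, if and only if it dominates the Matsaev norm. In that case, one extractor stabilizes all features at once. Otherwise, no extractor stabilizes even the first.**

Every Schatten norm with $p<\infty$ qualifies. The operator norm misses by exactly a factor of $\log d$. At fixed resolution, the tolerable operator-norm error thus rises from about $1/d$ for the best spectrum to about $1/\log d$ for every spectrum.

The main difficulty is that the features must form a complete orthonormal basis, so an error in one affects those chosen later. We prove that these errors do not accumulate: when two nearby subspaces are deflated with shared Gaussian vectors, their squared distance is almost a supermartingale. A second step spreads the total error evenly over the coordinates. Appendix A discusses earlier work and the ideas we borrow.

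## 2 Problem Setting

**Notation.** Hilbert spaces are real and, until Section 5, have finite dimension $d$. A self-adjoint operator $T$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_i^*$. Primes refer to a second operator $T'=T+\Delta$. The singular values of $\Delta$ are $s_1(\Delta)\ge s_2(\Delta)\ge\cdots$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Let
$$h(x)=\int_0^1\min(1,x/t)\,dt,$$
so that $h(x)=x\log(e/x)$ on $[0,1]$ and $h(x)=1$ afterwards. This function is nondecreasing, concave and subadditive, and $\min(1,x)\le h(x)\le2\sqrt x$.

### 2.1 Perturbations of Operators

By a unitarily invariant norm we mean a symmetric norm on finitely supported sequences, applied to singular values. It is thus defined in all dimensions at once. The **Matsaev norm** is
$$\|\Delta\|_\omega=\sum_{j\ge1}\frac{s_j(\Delta)}{j}.$$
Hölder's inequality gives, for $1\le p<\infty$,
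$$\|\Delta\|_{\rm op}\le\|\Delta\|_\omega\le\min\big\{\log(ed)\|\Delta\|_{\rm op},\ p\|\Delta\|_{S_p}\big\}.\tag{1}$$

### 2.2 Application to Representation Learning

Let $A,A^+$ be conditionally independent contexts of one input. Their positive-pair operator is $(Tf)(a)=\mathbb E[f(A^+)\mid A=a]$. It acts on $L^2(P_A)$ and satisfies $0\preceq T\preceq I$.

Let $\Pi$ project onto the span of an encoder $\Psi=(\psi_1,\dots,\psi_d)$. Rayleigh–Ritz post-processing diagonalizes $T_\Psi=\Pi T\Pi$ on that span. Different samples, architectures and objectives give different approximations of $T$.

> **Objective.** Find the norms in which closeness of two operators allows their ordered features to agree.

### 2.3 Desiderata

**Definition 1 (Ordered Basis).** Fix $0<\varepsilon\le1$. An orthonormal basis $U=(u_1,\dots,u_d)$ is *$\varepsilon$-ordered* for $T$ if each $u_k$ lies in the spectral subspace of $T$ for $[\lambda_k-\varepsilon,\lambda_k+\varepsilon]$.

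The importance score $\langle u_k,Tu_k\rangle$ is then within $\varepsilon$ of $\lambda_k$. Every prefix is also nearly optimal. If $T\succeq0$ and $\Pi_k$ projects onto the first $k$ features, then
$$s_j(T-T\Pi_k)\le\lambda_{k+j}+\varepsilon,$$
while the best rank-$k$ approximation achieves $\lambda_{k+j}$. To see this, note that $T-T\Pi_k$ differs by rank at most $j-1$ from $T-T\Pi_{k+j-1}$, whose norm is at most $\lambda_{k+j}+\varepsilon$.

> **Desideratum:** Return an $\varepsilon$-ordered basis, with no redundant coordinates.

**Definition 2 (Seeded Extractor).** A *seeded extractor* is a measurable function of an operator and a random seed that, for every operator, almost surely returns an $\varepsilon$-ordered basis.

Unless stated otherwise, $u_k=u_k(T)$ and $u_k'=u_k(T')$ use the same seed. Expectations are over the seed, and the operators do not depend on it. Neither run sees the other's operator.

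> **Desideratum:** Nearby operators give $u_k\approx u_k'$ for all $k$, with no later alignment of signs, order or rotations.

## 3 Seeded Extraction Framework

The extractor has three building blocks. Put $w=\varepsilon/3$. A *random grid* divides the real line into cells $(a,a+w]$ with a uniformly random shift. The seed consists of the following independent objects:

- standard Gaussian vectors $g_i$ and uniform priorities $p_i\in[0,1]$, for $i\ge1$;
- two random grids;
- uniform labels $\ell_n\in[0,1]$, for $n\ge0$;
- a Haar orthogonal matrix $Q_B$ on $\mathbb R^B$ for each finite interval $B$ of positive integers.

### 3.1 From Subspaces to Frames

Let $S$ be a subspace with projection $P$, and let $\mathcal I$ be a set of $\dim S$ indices. Apply Gram–Schmidt to $(Pg_i)_{i\in\mathcal I}$ in order of increasing priority. Call the vector produced at index $i$ by the name $v_i$. The **seeded frame** of $(S,\mathcal I)$ is the matrix $V$ with columns $v_i$ for $i\in\mathcal I$ and zero columns elsewhere.

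For two such pairs, possibly of different dimensions, define
$$M=\max(|\mathcal I|,|\mathcal I'|),\qquad Z=\|P-P'\|_{\rm HS}^2+|\mathcal I\triangle\mathcal I'|,\qquad \rho=h(Z/M)+\sqrt Z/M.$$
We assume $M\ge1$. Since $Z\le4M$, we have $\rho\le3$.

**Theorem 1** (Proof in Appendix B.1). *Seeded frames satisfy:*

1. $\mathbb E\|V-V'\|_{\rm HS}^2\lesssim M\rho$.
2. $\mathbb E\|v_k-v_k'\|^2\lesssim\rho$ *for every* $k\in\mathcal I\cap\mathcal I'$.
3. $\mathbb E\|(V-V')^\top x\|^2\lesssim\rho\|x\|^2+\|x\|\,\|(I-P')x\|$ *for every* $x\in S$.

### 3.2 Random Binning

For each cell $J$ of the first grid, let $P_J$ be the spectral projection of $T$ and let $\mathcal I_J=\{i:\lambda_i\in J\}$. Let $V_J$ be the corresponding seeded frame. The **binned basis** is $V=\sum_JV_J$.

**Theorem 2** (Proof in Appendix B.2). *Suppose $\|T-T'\|_\omega\le\theta\varepsilon$ with $0<\theta\le1$. For every index $k$ and unit vector $f$, the binned bases satisfy*
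$$\mathbb E\|v_k-v_k'\|^2\lesssim h(\theta),\qquad \mathbb E\|(V-V')^\top f\|^2\lesssim\sqrt\theta.$$

*Proof Sketch.* By Theorem 1, the error of feature $k$ is controlled by an average over its cell. A cell containing both $\lambda_i$ and $\lambda_k$ contains at least $1+|i-k|$ eigenvalues. Index $i$ therefore has weight at most $1/(1+|i-k|)$ in this average. These harmonic weights produce the Matsaev norm.

### 3.3 From Each Feature to All Features

In a dense spectrum some eigenvalues typically change cells, and their features change with them. The last block dilutes these errors.

Let $N(t)=\#\{i:\lambda_i>t\}$. For a cell $J=(a,b]$ of the second grid, form the candidate set
$$\mathcal A_J=\{N(b),N(b)+1,\dots,N(a)\}.$$
The *cut* $n_J$ is the candidate with the smallest label. If $J^+$ is the next cell above $J$, then $n_{J^+}\le n_J$. The nonempty integer intervals $(n_{J^+},n_J]$ partition $\{1,\dots,d\}$ into *blocks*.

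**Seeded Rayleigh–Ritz** returns $U=VQ$, where $Q=\bigoplus_BQ_B$ runs over these blocks.

**Theorem 3** (Proof in Appendix B.3). *Seeded Rayleigh–Ritz returns an $\varepsilon$-ordered basis. Its $k$-th feature depends on $T$ only through the eigenvalues above $\lambda_k-\varepsilon$ and their eigenspaces. If $\|T-T'\|_\omega\le\theta\varepsilon$ with $0<\theta\le1$, then:*

1. **Each feature.** *For every $k$,*
$$\mathbb E\|u_k-u_k'\|^2\lesssim\theta\log(e/\theta).$$
2. **All features.** *If the spectrum of $T$ lies in $[0,1]$,*
$$\mathbb E\max_k\|u_k-u_k'\|^2\lesssim\varepsilon^{-1}\theta\log^2(e/\theta).$$
3. **Each task.** *For every $f$,*
$$\mathbb E\sum_k\langle u_k-u_k',f\rangle^2\lesssim\sqrt\theta\,\|f\|^2.$$

**Remark 1 (Probe transfer).** The least-squares probe for a target $f$ has weights $\langle u_k,f\rangle$. Use these weights on the first $r$ features of the other model. Compared with refitting, the extra squared error is exactly $\sum_{k\le r}\langle u_k-u_k',f\rangle^2$. Part 3 bounds this for all $r$ at once.

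**Example 1.** Let $T'$ be the sample covariance of $n\ge d$ draws from $\mathcal N(0,T)$, where $T\preceq I$. Then $\mathbb E\|\Delta\|_{\rm op}\lesssim\sqrt{d/n}$ (Vershynin, 2018, Theorem 4.7.1). At fixed $\varepsilon$, all $d$ features are simultaneously consistent once $n/(d\log^2d)\to\infty$. The Hilbert–Schmidt error can remain large until $n$ is of order $d^2$.

## 4 Norms That Identify Ordered Features

### 4.1 Necessity of the Matsaev Norm

The converse holds for every profile of singular values, and even if signs are ignored.

**Theorem 4** (Proof in Appendix C.1). *Let $d\ge2$, let $s_1\ge\dots\ge s_d\ge0$, and put $\theta=\varepsilon^{-1}\sum_js_j/j$. For every seeded extractor there are diagonal $T,T'$ with spectra in $[0,4\varepsilon]$ such that $s_j(T-T')\le s_j$ for all $j$ and*
$$\mathbb E\min_\pm\|u_1\pm u_1'\|\gtrsim\min(1,\theta).$$

Together, Theorems 3 and 4 give the main result.

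**Theorem 5.** *Fix $0<\varepsilon\le1/4$ and a unitarily invariant norm $\|\cdot\|_\star$. The following are equivalent, where limits are uniform over all dimensions and all $T,T'$ with spectra in $[0,1]$.*

- *(a) There is $K<\infty$ such that $\|\Delta\|_\omega\le K\|\Delta\|_\star$ for all $\Delta$.*
- *(b) Some seeded extractor has $\mathbb E\max_k\|u_k-u_k'\|\to0$ as $\|T-T'\|_\star\to0$.*
- *(c) Some seeded extractor has $\mathbb E\min_\pm\|u_1\pm u_1'\|\to0$ as $\|T-T'\|_\star\to0$.*

*Proof.* Theorem 3 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, there are profiles with $\sum_js_j/j=\varepsilon$ and arbitrarily small $\star$-norm. Symmetric norms are monotone in the singular values, so Theorem 4 contradicts (c). ∎

Taking a constant profile and using (1) also settles the operator norm. At fixed $\varepsilon\le 1/4$, errors of size $\delta_d$ in dimension $d$ permit vanishing feature error **if and only if $\delta_d\log d\to0$**.

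**Remark 2 (The examples are contexts).** Let the input $(i,b)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. Let the context keep $i$ and flip $b$ with probability $(1-\sqrt{\mu_i})/2$. Its positive-pair operator is $I_d\oplus\operatorname{diag}(\mu)$, and its marginal does not depend on $\mu$. For $\varepsilon<1/5$, the proof of Theorem 4 applies unchanged to feature $d+1$ of these contexts.

### 4.2 Limits of the Guarantee

**Theorem 6** (Proof in Appendix C.2). *Fix any seeded extractor and any $\delta>0$.*

1. *In dimension two, there are $T,T'$ with $\|T-T'\|_{\rm op}\le\delta$ for which runs with independent seeds have $\mathbb E\langle u_1,u_1'\rangle^2\le1/2$.*
2. *In dimension $d=2m$, there are $T,T'$ with $\|T-T'\|_{\rm op}\le\delta$ for which runs with a shared seed have*
$$\mathbb P\big(\|U_{1:m}-U'_{1:m}\|_{\rm op}\ge1\big)\gtrsim\min(1,\delta\sqrt d/\varepsilon).$$

Without a shared seed, two runs can thus agree no better than independent random directions in the plane. Part 2 with $d=2$ shows that Theorem 3(1) is optimal up to its logarithm. For large $d$, it shows that Theorem 3(3) cannot extend to tasks chosen adversarially after the seed.

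## 5 Variational Objectives

Now let $T$ be a compact positive-pair operator, and take the $g_i$ to be Gaussian white noises on $L^2(P_A)$. Their restrictions to any finite-dimensional subspace are standard Gaussian vectors. By the locality in Theorem 3, $u_k(T)$ is well defined whenever $\lambda_k>\varepsilon$. These *canonical features* depend only on the context, the resolution and the seed.

The low-rank approximation and Rayleigh quotient objectives are
$$\mathcal L_{\rm LoRA}=-2\sum_i\langle\psi_i,T\psi_i\rangle+\sum_{i,j}\langle\psi_i,\psi_j\rangle^2,\qquad \mathcal L_{\rm RQ}=-\sum_i\langle\psi_i,T\psi_i\rangle.$$
The first is twice the spectral contrastive loss. The second is non-contrastive and is minimized over orthonormal encoders. Their minima are $-\sum_{i\le d}\lambda_i^2$ and $-\sum_{i\le d}\lambda_i$.

**Theorem 7** (Proof in Appendix D). *Let $\Psi$ have $d$ linearly independent coordinates. Put*
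$$R=(I-\Pi)T\Pi,\qquad\tau=\|(I-\Pi)T(I-\Pi)\|_{\rm op}.$$
*Suppose $2\|R\|_\omega\le\theta\varepsilon$ with $0<\theta\le1$, and $\lambda_r>\tau+\varepsilon+\|R\|_{\rm op}$. Then the three bounds of Theorem 3 hold for $u_k=u_k(T)$ and $u_k'=u_k(T_\Psi)$, restricted to $k\le r$.*

*In particular, suppose $\Psi$ has excess loss at most $\xi$ for either objective, where $0<\xi\le\varepsilon^2/36$. Then the bounds hold with $\theta=6\sqrt\xi/\varepsilon$ whenever $\lambda_r>\lambda_{d+1}+\varepsilon+3\sqrt\xi$.*

Two such encoders agree with the canonical features, and hence with each other. They may differ in objective, architecture and width. The condition on $r$ only excludes features near the bottom of the learned spectrum. No two consecutive eigenvalues need to be separated.

**Remark 3 (Sample access).** The extractor needs the Rayleigh–Ritz matrix and the numbers $\langle g_i,\psi_j\rangle$. The latter can be replaced by $n^{-1/2}\sum_{l\le n}\gamma_{il}\psi_j(a_l)$, with shared anchors $a_l\sim P_A$ and shared standard Gaussians $\gamma_{il}$. Given the anchors, these variables are Gaussian with the empirical covariance. On the joint span of two encoders that covariance converges, so the bounds comparing them hold in the limit $n\to\infty$.

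## 6 Conclusion and Future Work

Once order is required only to a fixed resolution and a seed is shared, the Matsaev norm decides whether ordered features are identifiable. One post-processing step achieves this for all features and for any fixed downstream task.

We leave two quantitative questions. The first is whether the logarithm in Theorem 3(1) can be removed. The second is the optimal dependence on $\varepsilon$ in part 2 and on $\theta$ in part 3. Neither affects the characterization in Theorem 5. We have not optimized constants or evaluated the extractor empirically.

# Appendix

## A Additional Discussion on Related Work

**Ordered representations.** Ryu et al. (2024) and Varıcı et al. (2025) identify ordered eigenfunctions under distinct eigenvalues. Ray et al. (2026) study how other divergences change the low-rank target. We keep the spectral target and vary the norm in which its error is measured. The use of shared anchors in Remark 3 follows Moschella et al. (2023).

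**Perturbation theory.** Davis and Kahan (1970) require gaps. So do Grubišić et al. (2019), who choose bases of isolated spectral clusters by projecting reference vectors. Gap-free PCA (Allen-Zhu and Li, 2016; Gu et al., 2026) controls the quality of the output, which does not force two outputs to agree. Shao (2026) randomizes Rayleigh–Ritz for a different purpose, the convergence of Ritz pairs.

**Stable selection.** Two discrete results are especially close to ours.

Epasto et al. (2020) show that an $\varepsilon$-accurate soft-max has optimal $(\ell_\infty,\ell_1)$ Lipschitz constant $\Theta(\varepsilon^{-1}\log d)$. They also give dimension-free bounds for $\ell_p$ with $p<\infty$. This is the analogue of our problem for one feature of a diagonal operator.

Berger et al. (2022, Section 2.1) assign workers to tasks using random preferences. They observe that the discrepancy between remaining task sets never grows, which yields a harmonic sum of errors. Theorem 1 develops this argument for subspaces.

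**Other borrowed ideas.** Random spectral thresholds go back to Connes (1976); see also Dinur et al. (2015). Orthogonalizing a shared Gaussian projection is the rounding step of Bandeira et al. (2016). Our cuts use min-hashing (Broder, 1997), and our harmonic weights resemble those of Calinescu et al. (2001). The connection between the Matsaev norm and exponentially growing trees appears in Voiculescu (1990). The winding obstruction in Theorem 6 is classical (Herzberg and Longuet-Higgins, 1963).

## B Proofs for the Seeded Extraction Framework

### B.1 Proof of Theorem 1

We first analyze one Gram–Schmidt step.

**Lemma 1.** *Let $P,P'$ be projections of ranks $m,m'\ge1$, and put $r=\min(m,m')$. For a standard Gaussian $g$, let $u=Pg/\|Pg\|$ and $P_+=P-uu^\top$. Define $u',P_+'$ with the same $g$. Put $D=\|P-P'\|_{\rm HS}^2$ and $D_+=\|P_+-P_+'\|_{\rm HS}^2$.*

*(a) If $r\ge3$, then*
$$\mathbb E\|u-u'\|^2\le\frac{12D}{r},\qquad \mathbb ED_+\le\Big(1+\frac1{r-2}-\frac1r\Big)D.$$

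*(b) If $m=m'\le2$, then $\mathbb E\|u-u'\|\lesssim\sqrt D$ and $\mathbb E\sqrt{D_+}\lesssim\sqrt D$.*

*Proof.* By symmetry assume $m\le m'$. Let $a=\operatorname{tr}P(I-P')$ and $b=\operatorname{tr}P'(I-P)$. Then $D=a+b$ and $a\le b$.

The vectors $u,u'$ are uniform on their respective spheres, so
$$\mathbb E\|(I-P')u\|^2=a/m,\qquad\mathbb E\|(I-P)u'\|^2=b/m'.$$
Let $Y=\|P(I-P')g\|/\|P'g\|$. Its numerator and denominator are independent. Hence $\mathbb EY^2=a/(m'-2)$ when $m'\ge3$, and $\mathbb EY\lesssim\sqrt a$ when $m'=2$.

The decomposition $(P-P')g=P(I-P')g-(I-P)P'g$ is orthogonal. Therefore
$$\|u-u'\|^2\le\frac{4\|(P-P')g\|^2}{\|P'g\|^2}=4Y^2+4\|(I-P)u'\|^2.\tag{2}$$
For $r\ge3$ the expectation is at most $4D/(m'-2)\le12D/r$.

Expanding $D=m+m'-2\operatorname{tr}PP'$, and likewise $D_+$, gives
$$D_+-D=2\|P_+u'\|^2-2\|(I-P')u\|^2.$$
Since $P_+g=0$, we have $P_+P'g=-P_+(I-P')g$. Thus $\|P_+u'\|\le Y$, and
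$$\mathbb ED_+-D\le2a\Big(\frac1{m'-2}-\frac1m\Big)\le D\Big(\frac1{r-2}-\frac1r\Big).$$
This proves (a).

For $m=m'=2$, take square roots in (2) and then expectations. For $m=m'=1$, let $\alpha\in[0,\pi/2]$ be the angle between the lines, so $D=2\sin^2\alpha$. Their orientations disagree with probability $\alpha/\pi$, which gives $\mathbb E\|u-u'\|\le\alpha+2\alpha/\pi\lesssim\sqrt D$. Finally, $\sqrt{D_+}\le\sqrt D+2\|u-u'\|$. ∎

**Part 1.** Condition on the priorities and process $\mathcal I\cup\mathcal I'$ in their order. Track the squared distance $D$ between the projections onto the two unused subspaces. Each new $g_i$ is independent of these subspaces.

An index in $\mathcal I\triangle\mathcal I'$ removes one direction from one subspace, which increases $D$ by at most $1$.

Let $n=|\mathcal I\cap\mathcal I'|$. At the $j$-th last common index, both unused subspaces have dimension at least $j$. Since
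$$\prod_{j\ge3}\Big(1+\frac1{j-2}-\frac1j\Big)\le e^{3/2}<5,$$
Lemma 1(a) gives $\mathbb ED\le5Z$ just before that index, for every $j\ge2$. For $j\ge3$, the expected squared error of that column is therefore $O(\min(1,Z/j))$.

For $j\le2$ the expected squared error is $O(\sqrt Z)$. This is trivial if $Z\ge1$. If $Z<1$, then $\mathcal I=\mathcal I'$ and both dimensions equal $j$. We then apply Lemma 1(b) at most twice and use $\|u-u'\|^2\le2\|u-u'\|$.

The other columns contribute $|\mathcal I\triangle\mathcal I'|\le\min(Z,2M)$. Altogether,
$$\mathbb E\|V-V'\|_{\rm HS}^2\lesssim\sqrt Z+\int_0^M\min(1,Z/t)\,dt=M\rho.$$

**Part 2.** If $Z>M/2$, then $\rho\ge1/2$ and parts 2 and 3 are trivial. Assume from now on that $Z\le M/2$, so $n\ge M/2$. The common indices are exchangeable, so part 2 follows by dividing part 1 by $n$.

**Part 3 when $\mathcal I=\mathcal I'$.** Choose principal orthonormal bases $(x_i)$ of $S$ and $(x_i')$ of $S'$, so that $\langle x_i,x_j'\rangle=c_i\mathbf 1\{i=j\}$ with $c_i\in[0,1]$. Put $\sigma_i=\sqrt{1-c_i^2}$. Then $Z=2\sum_i\sigma_i^2$.

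In these bases, the projected seeds are standard Gaussian $M\times M$ matrices $G,G'$. Their pairs of corresponding entries are independent, with correlation $c_i$ in row $i$. Let $o_i(G)$ be row $i$ of the Gram–Schmidt output, and set
$$q_i=\mathbb E\langle o_i(G),o_i(G')\rangle.$$
We use three facts.

- Gram–Schmidt commutes with orthogonal maps. Flipping the sign of a row gives $\mathbb E\langle o_i(G),o_j(G')\rangle=0$ for $i\ne j$. Exchanging rows gives $q_i=q_j$ whenever $c_i=c_j$.
- Expanding $o_i$ in Hermite polynomials, conditionally on the priorities, writes $q_i$ as a power series in $c_1,\dots,c_M$ with nonnegative coefficients. Hence $q_i\ge0$, and $q_i$ is nondecreasing in every $c_j$.
- We have $2\sum_i(1-q_i)\le2\sum_i(1-c_iq_i)=\mathbb E\|V-V'\|_{\rm HS}^2$.

Fix $i$ and let $t=\min\{1,\max(\sigma_i,\sqrt{Z/M})\}$. At least half of the $\sigma_j$, including $\sigma_i$, are at most $t$. Raise all of these to $t$. The new angles are realized by a pair of subspaces of $\mathbb R^{2M}$ with
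$$Z^*\le Z+2Mt^2\le3Z+2M\sigma_i^2.$$
This change cannot increase $q_i$, and afterwards at least $M/2$ indices share its value. Part 1 for the new pair gives
$$1-q_i\lesssim h(Z^*/M)+\sqrt{Z^*}/M\lesssim\rho+\sigma_i.$$
For $x=\sum_ia_ix_i$, it follows that
$$\mathbb E\|(V-V')^\top x\|^2=\sum_ia_i^2\big[(1-c_i)^2+2c_i(1-q_i)\big]\lesssim\rho\|x\|^2+\sum_ia_i^2\sigma_i.$$
By Cauchy–Schwarz, the last sum is at most $\|x\|\,\|(I-P')x\|$.

**Part 3 in general.** Choose $n$-dimensional subspaces $S_0\subseteq S$ and $S_0'\subseteq S'$ that contain $x$ and $P'x$, respectively. Let $V_0,V_0'$ be their seeded frames with index set $\mathcal I\cap\mathcal I'$. Then
$$(V-V')^\top x=(V-V_0)^\top x+(V_0-V_0')^\top x+(V_0'-V')^\top P'x.$$
Each of the three pairs has $Z$-value at most $3Z$ and $M$-value at least $M/2$. Its $\rho$-value is thus $O(\rho)$.

The preceding case bounds the middle term, since the projection of $x$ onto $S_0'$ is $P'x$.

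The law of $V-V_0$ is invariant under orthogonal maps of $S_0$, extended by the identity. So $\mathbb E\|(V-V_0)^\top y\|^2$ is the same for all unit $y\in S_0$. It is at most $\mathbb E\|V-V_0\|_{\rm HS}^2/n\lesssim\rho$. This bounds the first term, and the third is symmetric. ∎

### B.2 Proof of Theorem 2

Let $\delta_i=\|\Delta\phi_i^*\|+|\lambda_i-\lambda_i'|$.

**Lemma 2.** *For every integer $k$,*
$$\sum_i\frac{\delta_i}{1+|i-k|}\le12\|\Delta\|_\omega.$$

*Proof.* Let $(x_j)$ be the decreasing rearrangement of either $(\|\Delta\phi_i^*\|)$ or $(|\lambda_i-\lambda_i'|)$, and write $s_l=s_l(\Delta)$. In both cases
$$\sum_{l\le j}x_l^2\le\sum_{l\le j}s_l^2.$$
The first case is Ky Fan's maximum principle for $\Delta^2$. The second follows from the Lidskii–Mirsky theorem, which says that $(|\lambda_i-\lambda_i'|)$ is weakly majorized by $(s_l)$; see Bhatia (1997).

Writing $(s_l)_{l\le j}$ as a nonnegative combination of indicators of initial segments gives
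$$\sqrt j\,x_j\le\Big(\sum_{l\le j}s_l^2\Big)^{1/2}\le\sum_{l\le j}s_l\big(\sqrt l-\sqrt{l-1}\big)\le\sum_{l\le j}\frac{s_l}{\sqrt l}.$$
The $j$-th largest weight $1/(1+|i-k|)$ is at most $2/j$. Since $\sum_{j\ge l}j^{-3/2}\le3/\sqrt l$, each of the two sequences contributes at most $6\sum_ls_l/l$. ∎

**The cell of a fixed index.** Let $J(k)$ be the cell containing $\lambda_k$. Let $Z_J,\rho_J$ be the quantities of Section 3.1 for cell $J$. We claim that
$$\mathbb E\rho_{J(k)}\lesssim h(\theta).\tag{3}$$

Let $b_i$ be the distance from $\lambda_i$ to the nearest grid point. It is uniform on $[0,w/2]$. Put $z_i=\min(1,\delta_i/b_i)$, and define $z_i'$ symmetrically.

Suppose $i\in\mathcal I_J$. We have $(T'-\lambda_i)\phi_i^*=\Delta\phi_i^*$, and every eigenvalue of $T'$ outside $J$ is at least $b_i$ away from $\lambda_i$. Hence $\|(I-P_J')\phi_i^*\|\le z_i$. If also $i\notin\mathcal I_J'$, then $z_i=1$. Using the same facts for $T'$,
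$$Z_J\le2\sum_{i\in\mathcal I_J}z_i^2+2\sum_{i\in\mathcal I_J'}(z_i')^2.$$

The event $k\notin\mathcal I'_{J(k)}$ has probability at most $|\lambda_k-\lambda_k'|/w\le3\theta$, so it contributes $O(\theta)$ to (3). Outside this event,
$$\rho_{J(k)}\lesssim h(\operatorname{avg}z^2)+\operatorname{avg}z+h(\operatorname{avg}(z')^2)+\operatorname{avg}z'.$$
Here the unprimed averages are over $\mathcal I_{J(k)}$. The primed averages are over the primed index set of the cell containing $\lambda_k'$.

For $0<y<1$, let $F(y)$ be the fraction of $i\in\mathcal I_{J(k)}$ with $z_i>y$. If $i$ belongs to this set, the set has at least $1+|i-k|$ elements. By Lemma 2,
$$\mathbb EF(y)\le\sum_i\frac{\mathbb P(z_i>y)}{1+|i-k|}\le\frac2{wy}\sum_i\frac{\delta_i}{1+|i-k|}\lesssim\frac\theta y.$$
Also $F\le1$. Therefore
$$\mathbb E\operatorname{avg}z^2=\int_0^12y\,\mathbb EF(y)\,dy\lesssim\theta,\qquad\mathbb E\operatorname{avg}z=\int_0^1\mathbb EF(y)\,dy\lesssim h(\theta).$$
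The primed averages obey the same bounds, and Jensen's inequality gives (3).

Theorem 1(2), applied conditionally on the grid and outside the exceptional event, now proves the first bound of Theorem 2.

**A fixed task.** Let $\|f\|=1$ and $\Gamma=\sum_J\|(P_J-P_J')f\|^2$. Two numbers $\lambda,\lambda'$ share a cell with probability
$$(1-|\lambda-\lambda'|/w)_+=\int_{\mathbb R}\cos\big(t(\lambda-\lambda')\big)\kappa(t)\,dt,\qquad\kappa(t)=\frac{1-\cos wt}{\pi wt^2}.$$
Expand in the two eigenbases and use $\|e^{\mathrm itT}-e^{\mathrm itT'}\|_{\rm op}\le|t|\,\|\Delta\|_{\rm op}$. This gives
$$\mathbb E\Gamma=\int\|(e^{\mathrm itT}-e^{\mathrm itT'})f\|^2\kappa(t)\,dt\le\int\min(4,t^2\|\Delta\|_{\rm op}^2)\,\kappa(t)\,dt\lesssim\theta.$$

The vector
$$(V_J-V_J')^\top f=(V_J-V_J')^\top P_Jf-(V_J')^\top(I-P_J)f$$
is supported on $\mathcal I_J\cup\mathcal I_J'$, and each index lies in at most two such sets. Moreover,
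$$\|(I-P_J')P_Jf\|^2+\|P_J'(I-P_J)f\|^2=\|(P_J-P_J')f\|^2.$$
Theorem 1(3) and Cauchy–Schwarz therefore give
$$\mathbb E\|(V-V')^\top f\|^2\lesssim\sum_k\langle f,\phi_k^*\rangle^2\,\mathbb E\rho_{J(k)}+\mathbb E\sqrt\Gamma+\mathbb E\Gamma\lesssim\sqrt\theta.\qquad∎$$

### B.3 Proof of Theorem 3

**Order and locality.** Suppose $k$ lies in the block $(n_{J^+},n_J]$. Every index $i$ in this block has $\lambda_i\in J\cup J^+$, an interval of length $2w$. Each $v_i$ uses only eigenvalues less than $w$ away from $\lambda_i$. Hence $u_k$ uses only eigenvalues less than $3w=\varepsilon$ away from $\lambda_k$.

The two cuts, and the frames containing these $v_i$, depend only on cells lying above $\lambda_k-\varepsilon$ and on the values of $N$ at their endpoints. This proves locality.

**Stability of the cuts.** Fix $t\in\mathbb R$, and let $J=(a,b]$ be its cell in the second grid. Given the grid, the cuts $n_J,n_J'$ differ with probability
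$$|\mathcal A_J\triangle\mathcal A_J'|\,/\,|\mathcal A_J\cup\mathcal A_J'|.$$

Set $\lambda_0=\infty$, $\lambda_{d+1}=-\infty$ and $\delta_0=\delta_{d+1}=0$. Then $n\in\mathcal A_J$ exactly when $\lambda_n>a$ and $\lambda_{n+1}\le b$. So $n\in\mathcal A_J\triangle\mathcal A_J'$ requires the grid to separate $\lambda_n$ from $\lambda_n'$, or $\lambda_{n+1}$ from $\lambda_{n+1}'$. This has probability at most $(\delta_n+\delta_{n+1})/w$.

The candidate sets are integer intervals containing $N(t)$ and $N'(t)$, respectively. By Lemma 2,
$$\mathbb P(n_J\ne n_J')\le\sum_n\frac{\delta_n+\delta_{n+1}}w\Big(\frac1{1+|n-N(t)|}+\frac1{1+|n-N'(t)|}\Big)\lesssim\theta.\tag{4}$$

Call $k$ *bad* if its block for $T$ is not a block for $T'$. The two cells defining its block lie within $2w$ of $\lambda_k$, and each contains a point of $w\mathbb Z$. Applying (4) to the at most five such points gives $\mathbb P(k\text{ is bad})\lesssim\theta$. Both partitions are independent of $V$, $V'$ and the matrices $Q_B$.

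**Part 1.** For a common block $B$, let $E_B$ have columns $v_i-v_i'$, $i\in B$. The final errors on that block are the columns of $E_BQ_B$. Given the partitions, each has expected squared norm $\mathbb E\|E_B\|_{\rm HS}^2/|B|\lesssim h(\theta)$, by Theorem 2. The event that $k$ is bad adds $O(\theta)$.

**Part 2.** Both spectra lie in $[-1,2]$. Cells outside this interval have the same cut, $0$ or $d$, for both operators. So there are $O(1/\varepsilon)$ blocks, and by (4) the partitions differ with probability $O(\theta/\varepsilon)$.

Suppose they agree. Fix a block of size $m$, condition on $E_B$, and put $x=\|E_B\|_{\rm HS}^2/m\le4$. Then $\|E_B\|_{\rm op}^2\le\min(4,mx)$. For a uniform unit vector $q$, concentration on the sphere gives
$$\mathbb P(\|E_Bq\|>\sqrt x+t)\le2\exp\big(-cmt^2/\|E_B\|_{\rm op}^2\big)$$
with an absolute $c>0$. A union bound over the $m$ columns, followed by integration, yields
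$$\mathbb E_{Q_B}\max_{k\in B}\|u_k-u_k'\|^2\lesssim x+\min(4/m,x)\log(em)\lesssim h(x).$$
For the last step, if $m\le1/x$ use $x\log(em)\le h(x)$. Otherwise use $\log(em)/m=h(1/m)\le h(x)$.

Theorem 2 gives $\mathbb Ex\lesssim h(\theta)$. By Jensen's inequality, each block contributes $O(h(h(\theta)))=O(\theta\log^2(e/\theta))$. Summing over blocks proves part 2.

**Part 3.** For unit $f$, put $y=V^\top f$ and $y'=(V')^\top f$. The matrices $Q,Q'$ agree on common blocks, so
$$\|Q^\top y-(Q')^\top y'\|^2\le2\|y-y'\|^2+8\sum_{k\text{ bad}}y_k^2.$$
By Theorem 2 and independence, the expectation is $O(\sqrt\theta+\theta)$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

**Reduction.** It suffices to prove a constant lower bound when $\theta\ge7$. For general $\theta>0$, apply that case to the profile $(Ks_j)$ with $K=\lceil7/\theta\rceil$. Divide the segment between the resulting operators into $K$ equal steps. Since $\mathbb E\min_\pm\|u_1\pm u_1'\|$ obeys the triangle inequality, one step has error $\gtrsim1/K\gtrsim\min(1,\theta)$.

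**One large singular value.** If $s_1\ge3\varepsilon$, take
$$T=\varepsilon\operatorname{diag}(3,\tfrac32,\dots,\tfrac32),\qquad T'=\varepsilon\operatorname{diag}(0,\tfrac32,\dots,\tfrac32).$$
Then $u_1$ and $u_1'$ are orthogonal.

**A tree of eigenvalues.** Otherwise $s_1+s_2/2+s_3/3<6\varepsilon$. Put $a_l=s_{2^{l+2}}$, with $s_j=0$ for $j>d$. Then
$$\sum_{l\ge0}a_l\ge\sum_{j\ge4}s_j/j>\varepsilon.$$
Let $L$ be minimal with $a_0+\dots+a_{L-1}>\varepsilon$. This sum is at most $4\varepsilon$. Also $2^{L+1}\le d$, because $a_{L-1}>0$.

Partition the coordinates into groups $G_0,\dots,G_L$, with $|G_l|=2^l$ for $l<L$. Then $|G_L|\ge2^L$. For a permutation $\pi$, let $T_\pi$ be diagonal with value $a_l+\dots+a_{L-1}$ on $\pi(G_l)$. Its value on $\pi(G_L)$ is zero.

Take $\pi$ uniformly at random. Let $q_l$ be the expected squared norm of $u_1(T_\pi)$ on $\pi(G_l)$. Then $\sum_lq_l=1$, and $\varepsilon$-ordering forces $q_L=0$. By symmetry, for $i\in G_l$ the coordinate $\pi(i)$ has second moment $q_l/|G_l|$.

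The triangle inequality in $\ell_2$ gives
$$\sum_{l<L}\big(\sqrt{q_l}-\sqrt{q_{l+1}/2}\big)^2\ge(1-2^{-1/2})^2>\tfrac1{12}.$$
Choose a parity of $l$ that contributes more than $1/24$. Let $\sigma$ be an involution that, for each $l<L$ of this parity, exchanges $G_l$ with $2^l$ elements of $G_{l+1}$, and fixes everything else.

The permutation $\pi\sigma$ is also uniform. For such $l$ and $i\in G_l$, coordinate $\pi(i)$ of $u_1(T_{\pi\sigma})$ therefore has second moment $q_{l+1}/2^{l+1}$. This includes $l+1=L$, where the moment is zero. Comparing absolute values of coordinates and using the reverse triangle inequality in $L^2$,
$$\mathbb E\min_\pm\|u_1(T_\pi)\pm u_1(T_{\pi\sigma})\|^2\ge\sum_{l<L\text{ of this parity}}\big(\sqrt{q_l}-\sqrt{q_{l+1}/2}\big)^2>\tfrac1{24}.$$
Some fixed $\pi$ attains this bound. The distance is at most $\sqrt2$, so its first moment is also bounded below by a constant.

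It remains to check the profile. The singular values of $T_\pi-T_{\pi\sigma}$ are the $a_l$ of the chosen parity, each repeated $2^{l+1}$ times, together with zeros. List them by increasing $l$. If the $j$-th comes from level $l$, then $j<2^{l+2}$, so $a_l=s_{2^{l+2}}\le s_j$. ∎

### C.2 Proof of Theorem 6

**Part 1.** For $z=x+\mathrm iy$ in the closed unit disc, let
$$T_z=\varepsilon\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix}.$$
View $u_1(T_z)$ as a unit complex number, and put $F(z)=\mathbb E[u_1(T_z)^2]$. On the unit circle the eigengap is $2\varepsilon$, which forces $F(z)=z$. With independent seeds,
$$\mathbb E\langle u_1(T_z),u_1(T_{z'})\rangle^2=\tfrac12\big(1+\operatorname{Re}F(z)\overline{F(z')}\big).$$

Suppose this exceeds $1/2$ whenever $|z-z'|\le\delta/\varepsilon$. Then $F$ never vanishes, and its arguments at such pairs differ by less than $\pi/2$.

Triangulate an inscribed regular polygon so that all edges are shorter than $\delta/\varepsilon$. Around each triangle, the argument increments sum to a multiple of $2\pi$ of size less than $3\pi/2$, hence to zero. Around the boundary they sum to $2\pi$. This is a contradiction.

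**Part 2.** Split $\mathbb R^{2m}$ into $m$ orthogonal planes. For $\alpha\in(\mathbb R/2\pi\mathbb Z)^m$, let column $i$ of $X_\alpha$ be the unit vector at angle $\alpha_i$ in plane $i$. Put $T_\alpha=2\varepsilon X_\alpha X_\alpha^\top$.

The first $m$ features must equal $X_\alpha O_\alpha$ for an orthogonal matrix $O_\alpha$. Let $\chi(\alpha)=\det O_\alpha$. Adding $\pi$ to one angle preserves $T_\alpha$ and negates $\chi$. So for almost every seed, the Fourier series of $\chi$ contains only frequencies whose coordinates are all odd.

Let $\alpha$ be uniform, and let $\beta$ be uniform on $[-t,t]^m$ with $t=m^{-1/2}$. For odd $n$,
$$|\sin(nt)/(nt)|\le(\sin t)/t\le e^{-t^2/6}.$$
Parseval's identity gives $\mathbb E[\chi(\alpha)\chi(\alpha+\beta)]\le e^{-1/6}$. The two signs therefore differ with probability greater than $1/14$.

Divide the path from $\alpha$ to $\alpha+\beta$ into $K=\lceil2\varepsilon t/\delta\rceil$ equal steps. Each step changes the operator by at most $\delta$ in operator norm. By averaging, some fixed step changes the sign with probability at least $1/(14K)$.

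On that event the two orthogonal matrices have opposite determinants, so their operator-norm distance is $2$. The two matrices $X$ differ by at most $t\le1$. Hence $\|U_{1:m}-U'_{1:m}\|_{\rm op}\ge1$. ∎

## D Proof of Theorem 7

**Reduction to Theorem 3.** Let $\widetilde T=\Pi T\Pi+(I-\Pi)T(I-\Pi)$. The nonzero singular values of $T-\widetilde T=R+R^*$ are those of $R$, each repeated twice. Thus
$$\|T-\widetilde T\|_{\rm op}=\|R\|_{\rm op},\qquad\|T-\widetilde T\|_\omega\le2\|R\|_\omega.$$
By Weyl's inequality, $\lambda_r(\widetilde T)-\varepsilon>\tau$. The operators $\widetilde T$ and $T_\Psi$ have the same eigenpairs above $\tau$. Locality gives $u_k(\widetilde T)=u_k(T_\Psi)$ for $k\le r$.

Let $t_0=\min\{\lambda_r(T),\lambda_r(\widetilde T)\}-\varepsilon>0$. Compress $T$ and $\widetilde T$ to the finite-dimensional span of all their eigenfunctions with eigenvalue above $t_0$. This preserves their eigenpairs above $t_0$ and creates no new ones there, so it preserves their first $r$ features. It does not increase the Matsaev norm of their difference. Apply Theorem 3 to the compressions, replacing $f$ by its projection.

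**Excess loss.** Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $T_\Psi$ on the span of $\Psi$. The min–max principle gives $0\le\mu_i\le\lambda_i\le1$. Put $\xi_0=\sum_{i\le d}(\lambda_i^2-\mu_i^2)$.

With $K=\sum_i\psi_i\otimes\psi_i$, we have
$$\mathcal L_{\rm LoRA}=\|T_\Psi-K\|_{\rm HS}^2-\sum_i\mu_i^2.$$
The LoRA excess loss is therefore at least $\xi_0$. The RQ excess loss is $\sum_i(\lambda_i-\mu_i)\ge\xi_0/2$. In either case $\xi_0\le2\xi$.

Ky Fan's principle for $T^2$ gives
$$\sum_i\mu_i^2+\|R\|_{\rm HS}^2=\|T\Pi\|_{\rm HS}^2\le\sum_{i\le d}\lambda_i^2,$$
so $\|R\|_{\rm HS}^2\le2\xi$.

For a unit $x$ orthogonal to the span of $\Psi$, the same principle in dimension $d+1$ gives $\sum_i\mu_i^2+\|Tx\|^2\le\sum_{i\le d+1}\lambda_i^2$. Hence $\tau\le\lambda_{d+1}+\sqrt{2\xi}$.

It follows that $\tau+\|R\|_{\rm op}\le\lambda_{d+1}+3\sqrt\xi$. By (1), $2\|R\|_\omega\le4\sqrt{2\xi}\le6\sqrt\xi$. The first part of the theorem now applies. ∎
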